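\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\K}{\mathcal K}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\W}{\mathcal W}
\newcommand{\bW}{\mathbf W}
\newcommand{\T}{\mathsf T}
\newcommand{\Law}{\mathcal L}
\newcommand{\Er}{\mathcal E}
\newcommand{\A}{\mathcal A}
\newcommand{\dk}{\mathrm d_{\K}}
\newcommand{\pr}{\mathcal P_{\K}}
\newcommand{\one}{\mathbf 1}
\newcommand{\tO}{\tilde{\mathcal O}}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\Lip}{\operatorname{Lip}}

\begin{document}
\begin{center}
{\bf\Large Decentralized Proximal Stochastic Gradient Langevin Dynamics\\[3pt] without Regularization Bias}\\[8pt]
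Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Decentralized proximal stochastic gradient Langevin dynamics (DE-PSGLD) lets a network of agents sample a strongly log-concave distribution restricted to a convex body. Islam and Zhu proved that it reaches accuracy $\varepsilon$ in the 2-Wasserstein distance within $\tO(\varepsilon^{-18})$ iterations. We show that if each agent reports a feasible iterate, the regularization parameter can be held fixed and contributes no bias. Under the same assumptions, $\tO(\varepsilon^{-1})$ iterations then suffice in the 1-Wasserstein distance, and no stochastic gradient algorithm has a better exponent. The same complexity holds in the 2-Wasserstein distance when the gradient noise is bounded. For the last iterate itself, with no added assumption, we lower the 2-Wasserstein complexity to $\tO(\varepsilon^{-2})$. On every network, this is the smallest exponent valid in all dimensions. The upper bounds hold for arbitrary convex bodies, with constants polynomial in all problem parameters.
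\end{abstract}

\section{Introduction}
In decentralized Bayesian learning, $N\ge2$ agents sit at the vertices of a connected graph. Agent $i$ holds private data that determine a potential $f_i:\R^d\to\R$. It can compute noisy gradients of $f_i$ and exchange parameter vectors with its neighbors. When the prior confines the parameter to a convex body $\K$, every agent wants a sample from
\begin{equation}
\pi(x)\propto e^{-f(x)}\one_{\K}(x),\qquad f:=\sum_{i=1}^Nf_i .
\end{equation}
The DE-PSGLD algorithm of Islam and Zhu \cite{IZ} replaces the constraint by a quadratic penalty of strength $1/\gamma$. Their main theorem bounds the long-run 2-Wasserstein error at stepsize $\eta\lesssim\gamma^2$ by $\tO(\sqrt\eta/\gamma+\gamma^{1/8})$. The resulting choices $\gamma\approx\varepsilon^8$ and $\eta\approx\varepsilon^{18}$ are far too small to use. We ask how many iterations this recursion actually needs.

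\section{Related Work}
Decentralized stochastic gradient Langevin dynamics on $\R^d$ was analyzed in \cite{GGHZ}, with complexity $\tO(\varepsilon^{-2})$ in the 2-Wasserstein distance $\W_2$. The $\tO(\varepsilon^{-18})$ bound of \cite{IZ} is the only published guarantee we know for the decentralized constrained problem.

More is known for a single agent. Moreau--Yosida regularization of a constraint was analyzed in \cite{BDMP,GHZ}. Yu, Zhang and Yu \cite{YZY} improved the $\W_2$ complexity of the Euler scheme to $\tO(\varepsilon^{-6+4/d})$. With a kinetic randomized midpoint scheme they reached $\tO(\varepsilon^{-5+14/(3d)})$ in $\W_2$ and $\tO(\varepsilon^{-8/3})$ in $\W_1$. For projected Langevin algorithms \cite{BEL} with stochastic gradients, $\tO(\varepsilon^{-4})$ is known in $\W_1$ \cite{Lam} and, on smooth domains, in $\W_2$ \cite{NWWZ}. Both results allow non-convex potentials. The $\tO(\varepsilon^{-2})$ bound of \cite{SR} assumes a Sobolev density, which excludes a jump at $\partial\K$, and that of \cite{HKRC} needs a suitable mirror map. For penalized approximations of reflected diffusions, S\l omi\'nski \cite{Slo} proved strong order $1/2$ on polyhedra and $1/4$ on general convex sets, up to logarithms.

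Without constraints, Pedrotti and Whalley \cite{PW} proved first-order bias of the Langevin algorithm for strongly convex potentials with merely Lipschitz gradients. Xin and Zhang \cite{XZ} obtained $\tO(\varepsilon^{-1})$ for the Moreau--Yosida algorithm when the non-smooth term is globally Lipschitz, which excludes constraints. Centralized proximal samplers achieve polylogarithmic dependence on $1/\varepsilon$ with exact or light-tailed oracles \cite{DL,CCDR}. They are different algorithms, and we do not compete with them in that setting. Under a variance bound alone, Chen, Chewi, Daskalakis and Rakhlin \cite{CCDR} showed that the optimal rate in total variation is $1/\varepsilon$.

We borrow several ideas. Correcting Moreau--Yosida bias by reweighting was suggested in \cite{DMP}, and rejection is its simplest form. Summing local errors along a stationary diffusion before applying contraction is the strategy of \cite{PW}. Absorbing gradient noise into the Gaussian increment appears in \cite{PaW}. Measuring the gap between reflected paths with a convex set adapted to the normals is in the spirit of \cite{DI}. Our oracle lower bound is a $\W_1$ version of the one in \cite{CCDR}. Our contributions are as follows.
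\begin{itemize}
\item With $\gamma$ fixed, the feasible iterates of every agent have error $\tO(\eta)$ (Theorem~\ref{thm:main}). This gives complexity $\tO(\varepsilon^{-1})$, in $\W_1$ under the assumptions of \cite{IZ} and in $\W_2$ for bounded noise.
\item For the quantities bounded in the main theorem of \cite{IZ}, we replace $\tO(\sqrt\eta/\gamma+\gamma^{1/8})$ by $\tO(\sqrt\eta+\sqrt\gamma)$ (Theorem~\ref{thm:last}). This gives complexity $\tO(\varepsilon^{-2})$.
\item We prove lower bounds for both exponents that hold on every network (Theorem~\ref{thm:lower}).
\end{itemize}

\section{Background and Problem Setup}
We write $\Law(X)$ for the law of $X$ and $\|X\|_q:=(\E\|X\|^q)^{1/q}$. The distance $\W_q$ is the infimum of $\|X-Y\|_q$ over couplings. The projection onto $\K$ is $\pr$, and $\dk(x):=\|x-\pr x\|$. Unless stated otherwise, $C$ and $c$ are positive absolute constants that may change between occurrences. The notation $\tO$ hides logarithmic factors.

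\subsection{Langevin Dynamics}
Let $Y$ be the stationary solution of $dY_t=-\nabla u(Y_t)dt+\sqrt2dB_t$ on $[0,t_*]$, with generator $\A=\Delta-\ip{\nabla u,\nabla}$. The reversed process $\hat Y_t=Y_{t_*-t}$ solves the same equation with another Brownian motion $\hat B$. For $g\in C^2$ with bounded derivatives, let $M$ and $\hat M$ be the It\^o integrals $\sqrt2\int\ip{\nabla g(Y),dB}$ and $\sqrt2\int\ip{\nabla g(\hat Y),d\hat B}$. It\^o's formula in the two time directions gives the Lyons--Zheng identities \cite{LZ}
\begin{align}
2\big(g(Y_t)-g(Y_s)\big)&=(M_t-M_s)-(\hat M_{t_*-s}-\hat M_{t_*-t}),\label{eq:LZ1}\\
-2\textstyle\int_s^t\A g(Y_v)\,dv&=(M_t-M_s)+(\hat M_{t_*-s}-\hat M_{t_*-t}).\label{eq:LZ2}
\end{align}
If $\partial\K$ is smooth with outer unit normal $\nu$, then $\pi$ is reversible for the reflected diffusion
\begin{equation}\label{eq:refl}
dY_t=-\nabla f(Y_t)dt+\sqrt2dB_t-\nu(Y_t)dA^Y_t,
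\end{equation}
where $A^Y$ increases only when $Y_t\in\partial\K$. Identity \eqref{eq:LZ1} also holds for its stationary solution.

\subsection{Decentralization}
The agents mix their states with a symmetric doubly stochastic matrix $W$ supported on the graph. Its eigenvalues satisfy $1=\lambda_1>\lambda_2\ge\dots\ge\lambda_N>-1$, and $\rho:=\max\{|\lambda_2|,|\lambda_N|\}$. For $x=(x_1,\dots,x_N)\in\R^{Nd}$, put $\bar x:=\frac1N\sum_ix_i$ and $x^\perp:=x-\one\otimes\bar x$. The matrix $\bW:=W\otimes I_d$ fixes $\one\otimes\bar x$ and satisfies $\|\bW x^\perp\|\le\rho\|x^\perp\|$.

\section{Main Results}
\subsection{Decentralized Proximal SGLD}
Let $u_i:=f_i+\dk^2/(2N\gamma)$, so that $\nabla u_i(x)=\nabla f_i(x)+(x-\pr x)/(N\gamma)$. DE-PSGLD is the recursion
\begin{equation}\label{eq:alg}
x_i^{(k+1)}=\sum_jW_{ij}x_j^{(k)}-\eta\nabla u_i\big(x_i^{(k)}\big)-\eta\xi_i^{(k+1)}+\sqrt{2\eta}\,w_i^{(k+1)}.
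\end{equation}
Here $\xi^{(k+1)}$ is the gradient noise. The vector $w^{(k+1)}\sim\mathcal N(0,I_{Nd})$ is independent of $(\mathcal F_k,\xi^{(k+1)})$, where $(\mathcal F_k)$ is the filtration of the iterates. We keep the three assumptions of \cite{IZ}.

\begin{assumption}\label{as:f}
Each $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$.
\end{assumption}
\begin{assumption}
The set $\K$ is compact and convex, and $B(0,r)\subset\K\subset B(0,R)$ with $r>0$.
\end{assumption}
\begin{assumption}\label{as:noise}
For all $i$ and $k$, $\E[\xi_i^{(k+1)}\mid\mathcal F_k]=0$ and $\E\|\xi_i^{(k+1)}\|^2\le\sigma^2$.
\end{assumption}

As in \cite{IZ}, we always take $\|x^{(0)}\|_2<\infty$ and
\begin{equation}\label{eq:step}
0<\eta<\min\Big\{\frac{1+\lambda_N}{L_\gamma},\frac1{L_\gamma+\mu}\Big\},\qquad L_\gamma:=L+\frac2{N\gamma}.
\end{equation}
Our bounds are expressed through $G:=\max_i\max_{x\in\K}\|\nabla f_i(x)\|$ and
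\begin{equation}
\Lambda:=\frac{d^2+N^2G^2R^2+NLR^2}{r^2},\qquad\kappa:=\frac\Lambda{N\mu},\qquad R_0:=\sqrt NR+\|x^{(0)}\|_2.
\end{equation}
Strong convexity gives $G\ge\mu r$. Hence $\Lambda\ge2dNGR/r^2\ge dN\mu$, that is, $\kappa\ge d$.

\subsection{Relation Between $\pi^\gamma$ and $\pi$}
Put $u:=\sum_iu_i=f+\dk^2/(2\gamma)$ and $\pi^\gamma\propto e^{-u}$. The penalty vanishes on $\K$, so $\pi=\pi^\gamma(\,\cdot\mid\K)$ for every $\gamma$. A moderate penalty already makes the conditioning event likely.

\begin{lemma}\label{lem:mass}
If $\gamma=1/\Lambda$, then $\pi^\gamma(\K)\ge1/11$ and $\int e^{\Lambda\dk^2/4}d\pi^\gamma\le C$.
\end{lemma}

This suggests the following output rule. Set
\[
\ell:=\log\frac1{\mu\eta},\qquad n:=\Big\lceil\frac{3\ell+\log(R_0\sqrt\Lambda)}{\mu\eta}\Big\rceil,\qquad J:=\lceil24\ell\rceil,
\]
and run \eqref{eq:alg} for $Jn$ iterations. The \emph{feasible output} $\hat x_i$ of agent $i$ is the first of $x_i^{(n)},x_i^{(2n)},\dots,x_i^{(Jn)}$ that lies in $\K$, or $0$ if there is none. The rule leaves the recursion unchanged. It needs no function values and no coordination between agents.

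\subsection{Convergence Analysis}
Write $h:=\eta/N$, $\theta:=\eta/(N\gamma)$, $U(x):=\sum_iu_i(x_i)$ and $\T(x):=\bW x-\eta\nabla U(x)$. Then
\[
x^{(k+1)}=\T(x^{(k)})-\eta\xi^{(k+1)}+\sqrt{2\eta}\,w^{(k+1)}.
\]
We call the case $\xi=0$ the \emph{exact-gradient chain} and denote its kernel by $Q$. The map $I-\T$ is the gradient of a function that is $\mu\eta$-strongly convex and, by \eqref{eq:step}, $(2-\theta)$-smooth. If $N\gamma L\le1$, then $\mu\eta\le\theta$, and therefore
\begin{equation}\label{eq:contr}
\Lip(\T)\le1-\mu\eta.
\end{equation}
This covers both theorems below. The first has no regularization term.

\begin{theorem}\label{thm:main}
There are absolute constants $c,C>0$ with the following property. Let $\gamma=1/\Lambda$, and suppose that
\[
\Er:=\kappa\sqrt{Nd}\,\Big(\frac\Lambda{1-\rho}+N^{3/2}\sigma^2\Big)\,\eta\,\ell^2\le c.
\]
Then every agent $i$ satisfies
\begin{equation}\label{eq:main1}
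\W_1(\Law(\hat x_i),\pi)\le CR\,\Er,\qquad\W_2(\Law(\hat x_i),\pi)\le CR\sqrt\Er.
\end{equation}
If moreover $\|\xi_j^{(k)}\|\le\sigma$ almost surely for all $j$ and $k$, then
\begin{equation}\label{eq:main2}
\W_2(\Law(\hat x_i),\pi)\le CR\,\Er.
\end{equation}
\end{theorem}

Bounded noise covers exact gradients and mini-batch logistic regression. The next theorem concerns the last iterate, which is the object studied in \cite{IZ}. Define
\[
\tau:=\frac{4N}{1+\lambda_N}\Big(N\gamma+\frac\eta{1-\rho}\Big),\qquad\ell_\tau:=\log\Big(e+\frac{R^2+N/\mu}\tau\Big).
\]

\begin{theorem}\label{thm:last}
There are absolute constants $c,C>0$ such that, if $d\Lambda\tau\ell_\tau\le c$, then for every $k\ge0$ both $\W_2(\Law(\bar x^{(k)}),\pi)$ and $\frac1N\sum_i\W_2(\Law(x_i^{(k)}),\pi)$ are at most
\[
(1-\mu\eta)^k\frac{R_0}{\sqrt N}+\sigma\sqrt{\frac\eta\mu}+C\Big(\frac Rr\Big)^5\kappa\,d^{3/2}\,\ell_\tau^3\,\sqrt\tau.
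\]
\end{theorem}

\begin{corollary}\label{cor}
Let $\varepsilon>0$ be sufficiently small.
\begin{itemize}
\item[(a)] With $\gamma=1/\Lambda$ and $\eta=\tilde\Theta(\varepsilon)$, every feasible output is within $\varepsilon$ of $\pi$ in $\W_1$ after
\[
\tO\Big(\frac{R\kappa\sqrt{Nd}}{\mu\,\varepsilon}\Big(\frac\Lambda{1-\rho}+N^{3/2}\sigma^2\Big)\Big)
\]
iterations. For bounded noise the same holds in $\W_2$.
\item[(b)] With $\gamma=\tilde\Theta(\varepsilon^2)$ and $\eta=(1-\rho)N\gamma/4$, both errors in Theorem~\ref{thm:last} are at most $\varepsilon$ after
\[
\tO\Big(\frac1{\mu\,\varepsilon^2}\Big(\frac{\sigma^2}\mu+\frac{(R/r)^{10}\kappa^2d^3N}{(1+\lambda_N)(1-\rho)}\Big)\Big)
\]
iterations.
\end{itemize}
\end{corollary}

In terms of $d$ and $\varepsilon$ alone, these counts are $\tO(d^{9/2}/\varepsilon)$ and $\tO(d^7/\varepsilon^2)$. The complexity in \cite{IZ} is displayed as $\tO(d/\varepsilon^{18})$. Its bias constant, however, contains the ratio $\operatorname{vol}B(0,R)/\int_\K e^{-f}$, which is treated there as bounded and can be exponential in $d$.

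\subsection{Lower Bounds}
\begin{theorem}\label{thm:lower}
Fix any network, $\sigma>0$, $\mu=1$, $L=2$ and $\K=B(0,1)\subset\R^d$. There is $c=c(d,N,\sigma)>0$ such that the following hold for $0<\varepsilon\le c$.
\begin{itemize}
\item[(a)] Suppose an algorithm sees the $f_i$ only through at most $k$ stochastic gradient calls per agent. If its output is within $\varepsilon$ of $\pi$ in $\W_1$ on every instance satisfying Assumptions~\ref{as:f}--\ref{as:noise} with $G\le2$, then $k\ge c/\varepsilon$.
\item[(b)] Let $d\ge5$, $f_i(x)=\|x\|^2/2$ and $x^{(0)}=0$. For every $(\gamma,\eta)$ satisfying \eqref{eq:step}, there is noise satisfying Assumption~\ref{as:noise} with the following property. If the law of $\bar x^{(k)}$ or of some $x_i^{(k)}$ is within $\varepsilon$ of $\pi$ in $\W_2$, then $k\ge c\,\varepsilon^{-2(d-2)/(d+2)}$.
\end{itemize}
\end{theorem}

The exponent in (b) tends to $2$ as $d\to\infty$. The noise used there depends on $\eta$ and is correlated across agents, as Assumption~\ref{as:noise} permits. The proof also shows that \eqref{eq:main2} can fail under Assumption~\ref{as:noise} alone when $d\ge7$.

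\section{Conclusion}
Under the assumptions of \cite{IZ}, the last iterate of DE-PSGLD needs $\tO(\varepsilon^{-2})$ iterations in $\W_2$. Feasible outputs need only $\tO(\varepsilon^{-1})$ in $\W_1$, and also in $\W_2$ if the noise is bounded. We make no optimality claim for the dependence on $d$, $N$, $R/r$ or $\rho$.

\appendix
\section{Proof of Theorem~\ref{thm:main}}
The argument has three steps.
\begin{enumerate}
\item For bounded noise, we couple each agent to a slightly blurred sample of $\pi^\gamma$, with error $\tO(\eta)$.
\item We show that conditioning on $\K$ preserves the order of such an error.
\item We compare general noise with exact gradients in total variation.
\end{enumerate}
All lemmas are proved in Appendix~\ref{app:lem}.

The substitution $x\mapsto\sqrt\Lambda x$ multiplies $\eta,\gamma,r^2,R^2,R_0^2$ by $\Lambda$ and divides $\mu,L,G^2,\sigma^2$ by $\Lambda$. It preserves $\kappa,\ell,n,\Er$ and the claimed inequalities. In this appendix and its lemmas we may therefore assume $\Lambda=\gamma=1$. Then
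\begin{equation}\label{eq:norm}
r\ge d,\quad d+NGR\le\sqrt2r,\quad NLR^2\le r^2,\quad\Lip(\nabla u_i)\le\frac2N,\quad\|\nabla u_i\|\le\frac{1+2\dk}N.
\end{equation}
Put $s:=\eta/(1-\rho)$. Condition \eqref{eq:step} gives $\ell>1$. Each of $h$, $sd$, $N\sigma^2\eta$ and $e^{-\ell}$ is therefore at most $\Er$.

\subsection{Coupling, conditioning and gradient noise}
\begin{lemma}\label{lem:couple}
Suppose the noise is bounded and $x^{(0)}$ is deterministic. On an extended probability space there are vectors $y^{(k)}=\one\otimes Y_{kh}+Z^{(k)}$, where $Y_{kh}\sim\pi^\gamma$ is independent of $Z^{(k)}$ and $Z_i^{(k)}\sim\mathcal N(0,s_iI_d)$ with $s_i\le2s$. For all $q\ge2$ and $k\ge0$ they satisfy $\|y^{(k)}\|_q\le C\sqrt{qN}R$ and
\[
\|x^{(k)}-y^{(k)}\|_q\le(1-\mu\eta)^k\|x^{(0)}-y^{(0)}\|_q+Cq^2\Er/\ell^2.
\]
\end{lemma}

\begin{lemma}\label{lem:cond}
Let $Y\sim\pi^\gamma$ and $Z\sim\mathcal N(0,s'I_d)$ be independent, and let $s'd\le\epsilon\le c$. If $X$ satisfies $\P(\|X-Y-Z\|>\epsilon)\le\epsilon^2$, then
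\[
\P(X\in\K)\ge1/12,\qquad\W_2(\Law(X\mid X\in\K),\pi)\le CR\epsilon.
\]
\end{lemma}

\begin{lemma}\label{lem:tv}
Under Assumption~\ref{as:noise}, consider the law of $(x^{(n)},x^{(2n)},\dots,x^{(Jn)})$. It is within total variation distance $CJN\sigma^2\eta(\kappa+\ell)$ of the corresponding law for the exact-gradient chain with the same initial distribution.
\end{lemma}

\subsection{Completing the proof}
Assume first that the noise is bounded. Lemma~\ref{lem:couple} with $q=2$, applied conditionally on $x^{(0)}$, gives $\sup_k\|x^{(k)}\|_2\le CR_0$. Call a state \emph{moderate} if its norm is at most $R_0e^{2\ell}$. Each iterate is moderate with probability at least $1-Ce^{-4\ell}$.

Condition on $\mathcal F_{(j-1)n}$ and suppose $x^{((j-1)n)}$ is moderate. Apply Lemma~\ref{lem:couple} to the next $n$ steps with $q=2\ell$. By the choice of $n$, the $L^q$ error is at most $Ce^{-\ell}+C\Er\le C\Er$. By Markov's inequality, the error exceeds $e$ times this bound with probability at most $e^{-2\ell}\le\Er^2$. So Lemma~\ref{lem:cond} applies with $\epsilon=C\Er$. The $j$th test of agent $i$ succeeds with conditional probability at least $1/12$. Given success, the conditional law of $x_i^{(jn)}$ is within $CR\Er$ of $\pi$ in $\W_2$.

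Hence $\Law(\hat x_i)$ is a mixture of such laws and a remainder supported on $\K$. The remainder has weight at most $(11/12)^J+CJe^{-4\ell}\le C\Er^2$. Convexity of $\W_2^2$ gives \eqref{eq:main2}.

For general noise, \eqref{eq:main2} holds for the exact-gradient chain. By Lemma~\ref{lem:tv}, the two outputs can be coupled to agree with probability at least $1-C\Er$. Both lie in $B(0,R)$, so \eqref{eq:main1} follows.\qed

\section{Proof of Theorem~\ref{thm:last}}
Here we compare the network directly with the reflected diffusion \eqref{eq:refl}, in three steps.
\begin{enumerate}
\item All agents stay within $\tO(\sqrt\tau)$ of one another and of $\K$.
\item The distance from their average to $Y$ is at most this width times the amount by which the normal turns along $Y$.
\item That amount is polylogarithmic in $1/\tau$, in $L^2$.
\end{enumerate}
Let $\Pi$ be the law of $\one\otimes Y_0$ with $Y_0\sim\pi$. Put $n_0:=\lceil1/(\mu\eta)\rceil$ and $t_*:=n_0h$. The main estimate is
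\begin{equation}\label{eq:block}
\W_2(\Pi Q^k,\Pi)\le\sqrt N\mathcal B\quad\text{for }k\le n_0,\qquad\mathcal B:=C(R/r)^5\kappa d^{3/2}\ell_\tau^3\sqrt\tau.
\end{equation}
To prove it we may assume that $\partial\K$ and the $f_i$ are $C^\infty$. Indeed, mollify the $f_i$ and approximate $\K$ by smooth convex bodies in Hausdorff distance. The parameters converge, the maps $\T$ converge locally uniformly, and $\Pi$ and $\Pi Q^k$ converge weakly. Since $\W_2$ is weakly lower semicontinuous, \eqref{eq:block} passes to the limit.

The definitions and the hypothesis of the theorem give
\[
\kappa\le\Lambda t_*\le2\kappa,\qquad N\max\{\eta,N\gamma\}\le\tau\le t_*\le2e^{\ell_\tau}\tau,\qquad NL\tau\le\tfrac12,\qquad N^2G^2\tau\le1.
\]

\subsection{Confinement of the agents}
Let $D(x)$ be the distance from $x\in\R^{Nd}$ to $\{\one\otimes y:y\in\K\}$. It dominates $\|x^\perp\|$ and every $\dk(x_i)$.

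\begin{lemma}\label{lem:loc}
For the exact-gradient chain started from $\Pi$, the variables $D_k:=D(x^{(k)})$ satisfy $\E D_k^2\le32d\tau$ and $\P(\max_{k\le n_0}D_k^2>64d\ell_\tau\tau)\le3e^{-\ell_\tau}$.
\end{lemma}

\subsection{Stability of reflected paths}
Let $F_a(y)$ be the diameter of $\{\nu(z):z\in\partial\K,\ \|z-y\|\le a\}$, or $0$ if this set is empty. For a path $Y$ and $\delta>0$, define
\[
\mathcal V:=\sum_{l\ge0:\,2^l\tau\le t_*}\ \sum_{j\ge0:\,j2^l\tau\le t_*}F_{a_l}(Y_{j2^l\tau}),\qquad a_l:=12\cdot2^{l/2}\delta.
\]
Call a path $\omega$ \emph{$\delta$-regular} if $\|\omega_t-\omega_{t'}\|\le\delta\max\{1,|t-t'|/\tau\}^{1/2}$ for all $t,t'\in[0,t_*]$.

\begin{lemma}\label{lem:stab}
Let $\sqrt\tau\le\delta\le r/10$. Let $Y$ solve \eqref{eq:refl}, and suppose $Y$ and $\sqrt2B$ are $\delta$-regular. Suppose that $X_0=Y_0$, $\dk(X_t)\le\delta$, and
\[
dX_t=(b_t-\nabla f(X_t))dt+\sqrt2dB_t-\sum_i\nu(z_t^i)dA_t^i.
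\]
Here $\|b_t\|\le NL\delta$, each $A^i$ is continuous and nondecreasing, and $z_t^i\in\partial\K\cap B(X_t,\delta)$ for $dA^i$-almost every $t$. Then
\[
\sup_{t\le t_*}\|X_t-Y_t\|\le C\delta\big(\kappa+(R/r)^2\mathcal V\big).
\]
\end{lemma}

\begin{lemma}\label{lem:turn}
Let $Y$ be the stationary solution of \eqref{eq:refl}, and put $H_a:=C(R/r)^3a^2$. For all $a,t>0$,
\[
\E F_a(Y_0)\le H_a\Lambda,\qquad\E[F_a(Y_0)F_a(Y_t)]\le H_a^2\Lambda(\Lambda+1/t).
\]
\end{lemma}

\subsection{Completing the proof}
Start the exact-gradient chain at $\one\otimes Y_0$. Drive $Y$ by a Brownian motion satisfying $\sqrt2(B_{(k+1)h}-B_{kh})=\sqrt{2\eta}\,\bar w^{(k+1)}$. Interpolate the averages by
\[
X_t:=\bar x^{(k)}-(t-kh)\sum_i\nabla u_i(x_i^{(k)})+\sqrt2(B_t-B_{kh}),\qquad kh\le t\le(k+1)h.
\]
Let $\delta_0:=C_1\sqrt{d\ell_\tau\tau}$ with $C_1$ a large absolute constant. Let $\Omega$ be the event that $\max_{k\le n_0}D_k\le\delta_0$ and that $\sqrt2B$ and $\sqrt2\hat B$ are $\delta_0$-regular. Apply Gaussian tail bounds to the $O(e^{2\ell_\tau})$ increments between multiples of $\tau$, and to the oscillations between consecutive multiples. Together with Lemma~\ref{lem:loc}, this gives $\P(\Omega^c)\le Ce^{-\ell_\tau}\le C\tau/R^2$.

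On $\Omega$, identity \eqref{eq:LZ1} shows that $Y$ is $\delta_0$-regular. Moreover
\[
\|X_t-x_i^{(k)}\|\le D_k+\eta(G+LD_k)+\theta D_k+\delta_0\le5\delta_0,\qquad\|X_t-\pr x_i^{(k)}\|\le6\delta_0.
\]
Put $\delta:=6\delta_0$. Since $\Lambda\ge r^{-2}$, the hypothesis gives $\delta\le r/10$. Thus Lemma~\ref{lem:stab} applies with
\[
z_t^i=\pr x_i^{(k)},\qquad dA^i_t=\frac{\dk(x_i^{(k)})}{N\gamma}dt,\qquad b_t=\sum_i\big(\nabla f_i(X_t)-\nabla f_i(x_i^{(k)})\big).
\]

Level $l$ of $\mathcal V$ has $m\le2t_*/t_l$ terms at spacing $t_l=2^l\tau$. Also $H_{a_l}=\mathsf bt_l$ with $\mathsf b=C(R/r)^3d\ell_\tau$. By Lemma~\ref{lem:turn} and $F_a\le2$, the second moment of this level is at most
\[
2m\mathsf bt_l\Lambda+2m\sum_{j=1}^m\mathsf b^2t_l^2\Lambda\Big(\Lambda+\frac1{jt_l}\Big)\le C\mathsf b^2\kappa^2\ell_\tau.
\]
There are at most $C\ell_\tau$ levels, so $\|\mathcal V\|_2\le C(R/r)^3d\kappa\ell_\tau^{5/2}$. The quantity $N^{-1/2}\|x^{(k)}-\one\otimes Y_{kh}\|$ is at most $D_k+\|X_{kh}-Y_{kh}\|$, and also at most $D_k+2R$. Using the first bound on $\Omega$ and the second on $\Omega^c$ proves \eqref{eq:block}.

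By \eqref{eq:contr},
\[
\W_2(\Pi Q^{k+n_0},\Pi)\le e^{-1}\W_2(\Pi Q^k,\Pi)+\sqrt N\mathcal B,
\]
so $\W_2(\Pi Q^k,\Pi)\le2\sqrt N\mathcal B$ for all $k$.

Now let $x^{(k)}$ be the actual algorithm, and put $v_k:=\W_2(\Law(x^{(k)}),\Pi Q^k)$. Couple $x^{(k)}$ optimally with a sample of $\Pi Q^k$ that is conditionally independent of $(\xi^{(k+1)},w^{(k+1)})$ given $x^{(k)}$. Advance both with $w^{(k+1)}$. The gradient noise is centered, so
\[
v_{k+1}^2\le(1-\mu\eta)^2v_k^2+N\sigma^2\eta^2.
\]
Hence $v_k\le(1-\mu\eta)^kR_0+\sigma\sqrt{N\eta/\mu}$. Both errors in the theorem are at most $N^{-1/2}\W_2(\Law(x^{(k)}),\Pi)\le N^{-1/2}v_k+2\mathcal B$.\qed

\section{Proof of Corollary~\ref{cor}}
For (a), take a small $\eta$ with $CR\Er=\varepsilon$. For small $\varepsilon$, both \eqref{eq:step} and $\Er\le c$ hold. The number of iterations is $Jn=\tO(1/(\mu\eta))$.

For (b), let $\gamma$ be small enough that $N\gamma L\le1$. Then $\eta(L_\gamma+\mu)<4\theta=1-\rho$, so \eqref{eq:step} holds. Also $\tau=20N\eta/((1+\lambda_N)(1-\rho))$. Choose $\gamma$ so that the last two terms in Theorem~\ref{thm:last} add up to $\varepsilon/2$. The hypothesis of that theorem then holds for small $\varepsilon$, and $k=\lceil(\mu\eta)^{-1}\log(2R_0/\varepsilon)\rceil$ iterations suffice.\qed

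\section{Proof of Theorem~\ref{thm:lower}}
In this appendix constants may depend on $d,N,\sigma$. We may assume $\sigma\le1$.

\emph{(a)} For $a\in[0,\sigma]$, take $f_1(x)=\|x\|^2/2-a\ip{e_1,x}$ and $f_i(x)=\|x\|^2/2$ for $i>1$. Call the target $\pi_a$. Every oracle returns $x$, with one exception. When $a>0$, each call of agent $1$ independently returns $x-(a/p)e_1$ with probability $p=a^2/\sigma^2$. These oracles satisfy Assumption~\ref{as:noise}.

The outputs for the parameters $0$ and $a$ differ by at most $kp$ in total variation. Let $g$ be the first coordinate clipped to $[-1,1]$. The derivative of $\pi_a(g)$ in $a$ is $\operatorname{Var}_{\pi_a}(g)\ge c_1>0$. Hence $c_1a\le2\varepsilon+2kp$. Taking $a=4\varepsilon/c_1$ gives $k\ge\varepsilon/p\ge c/\varepsilon$.

\emph{(b)} Here $\T(0)=0$. For every $\gamma$, condition \eqref{eq:step} with $L=2$ gives $\lambda_N-\eta-\theta>-1+\eta$, so $\Lip(\T)\le1-\eta$. At state $x$, let $\xi$ equal each of $\pm\T(x)/\eta$ with probability $\sigma^2\eta^2/(2+2\|x\|^2)$, and $0$ otherwise. Assumption~\ref{as:noise} holds, and $\E\|x^{(k)}\|^2\le C\min\{1,k\eta\}$.

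Let $X$ be $\bar x^{(k)}$ or $x_i^{(k)}$, and suppose $\W_2(\Law(X),\pi)\le\varepsilon$. The moment bound forces $k\eta\ge c$. Since $\dk^2$ is convex and even, the last Gaussian increment gives $\varepsilon^2\ge\E\dk(X)^2\ge\E\dk(\sqrt{2h}\,\mathsf g)^2$ for $\mathsf g\sim\mathcal N(0,I_d)$. So $\eta$ is as small as we wish once $\varepsilon$ is small.

Put $t:=c_2\eta^{2/(d-2)}$ and $m:=\lceil t/\eta\rceil$. Then $m\le k$ and $m\eta\le2t$. For $k-m<j\le k$, let $E_j$ be the event that the sign $+$ is drawn at step $j$ and no sign is drawn at steps $j+1,\dots,k$. These events are disjoint.

By Jensen's inequality, the sign $+$ is drawn at step $j$ with probability at least $c\eta^2$. In that case $x^{(j)}=\sqrt{2\eta}\,w^{(j)}$. Given this, a later sign is drawn with probability at most $m\eta^2\le1/4$. The exact-gradient continuation has second moment at most $4Ndt$ at time $k$. Its norm therefore exceeds $a:=4\sqrt{Ndt}$ with probability at most $1/4$. Summing over $j$ gives $\P(\|X\|\le a)\ge c_3\eta t$.

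On the other hand, $\pi(B(0,2a))\le Ct^{d/2}\le c_3\eta t/2$ if $c_2$ is small. Any coupling must thus move mass $c_3\eta t/2$ over a distance of at least $a$, so
\[
\varepsilon^2\ge c\eta t^2\ge c\,\eta^{(d+2)/(d-2)}.
\]
Together with $k\eta\ge c$, this proves (b). For $k=n$, the event $\{\|x_i^{(n)}\|\le a\}$ implies $\hat x_i=x_i^{(n)}$. The same lower bound in terms of $\eta$ therefore holds for $\W_2^2(\Law(\hat x_i),\pi)$.\qed

\section{Proofs of the Technical Lemmas}\label{app:lem}
Let $p(x):=\inf\{t>0:x\in t\K\}$ be the gauge of $\K$. It is convex and $(1/r)$-Lipschitz. For $0<\alpha\le1/2$, put $\mathcal S_\alpha:=\{1-\alpha\le p\le1\}$. Let $\phi\in C^1(\K)$, and let $O\ge0$ satisfy $O(x)\le O(tx)$ for $0<t\le1$. Then
\begin{equation}\label{eq:radial}
\int_{\mathcal S_\alpha}|\phi|\,O\,dx\le2\alpha\int_\K|\operatorname{div}(x\phi)|\,O\,dx.
\end{equation}
To see this, write $\phi(x)=\int_0^1t^{d-1}(\operatorname{div}(x\phi))(tx)\,dt$ and substitute $z=tx$. For $z\ne0$, the integral of $dt/t$ over $\{t:z/t\in\mathcal S_\alpha\}$ is at most $-\log(1-\alpha)\le2\alpha$.

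\subsection{Proof of Lemma~\ref{lem:mass}}
We have $\{\dk\le ar\}\subset(1+a)\K$. By convexity, $f((1+a)x)\ge f(x)-aNGR$ on $\K$. Since $d+NGR\le r\sqrt{2\Lambda}$, a change of variables gives
\[
\int_{\{\dk\le t/\sqrt\Lambda\}}e^{-f}\le e^{\sqrt2t}\int_\K e^{-f}.
\]
Integrating against $te^{-t^2/2}dt$ yields $1/\pi^\gamma(\K)\le\int_0^\infty te^{-t^2/2+\sqrt2t}dt<11$. Integrating against $\frac t2e^{-t^2/4}dt$ yields the exponential moment.\qed

\subsection{Proof of Lemma~\ref{lem:couple}}
\emph{Step 1: absorbing the gradient noise.} Work conditionally on $\mathcal F_k$. The vector $\zeta:=-\sqrt{\eta/2}\,\xi^{(k+1)}$ is centered and independent of $w:=w^{(k+1)}$, and $\|\zeta\|\le b:=\sigma\sqrt{N\eta/2}\le1$. The laws of $w+t\zeta$, $0\le t\le1$, solve the continuity equation with velocity
\[
v_t(x)=\E[\zeta\mid w+t\zeta=x]=\frac{\E[\zeta e^{t\ip{x,\zeta}-t^2\|\zeta\|^2/2}]}{\E[e^{t\ip{x,\zeta}-t^2\|\zeta\|^2/2}]}.
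\]
Clearly $\|v_t\|\le b$. The Jacobian of $v_t$ is $t$ times a covariance matrix of $\zeta$ under a tilted law, so $\Lip(v_t)\le b^2$. Centering gives $\|v_t(0)\|\le e^{1/2}b^3/2\le b^2$.

The time-one flow $\Theta$ of $v$ is therefore a bijection that sends $\mathcal N(0,I)$ to $\Law(w+\zeta)$ and satisfies $\|\Theta(x)-x\|\le b^2(2+\|x\|)$. Put $\tilde w^{(k+1)}:=\Theta^{-1}(w+\zeta)$. These vectors are adapted and conditionally standard Gaussian, hence i.i.d. We obtain
\[
x^{(k+1)}=\T(x^{(k)})+\sqrt{2\eta}\,\tilde w^{(k+1)}+m_{k+1},
\]
where $\E[m_{k+1}\mid\mathcal F_k]=0$ and $\|m_{k+1}\|_q\le Cb^2\sqrt{qNd\eta}$.

\emph{Step 2: the reference process.} Using independent Brownian bridges, build $B$ so that $\sqrt2(B_{(k+1)h}-B_{kh})$ is $\sqrt{2\eta}$ times the network average of $\tilde w^{(k+1)}$. Let $Y$ be the stationary Langevin diffusion for $u$ driven by $B$. Let $Z$ be the stationary solution of
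\[
Z^{(k+1)}=\bW Z^{(k)}+\sqrt{2\eta}\,(\tilde w^{(k+1)})^\perp
\]
with network average zero. Both initial values are drawn independently of everything else. Then $Y$ and $Z$ are independent, and
\begin{equation}\label{eq:cov}
\|\operatorname{Cov}(Z^{(k)},Z^{(k')})\|_{\rm op}\le\frac{2\eta\rho^{|k-k'|}}{1-\rho^2}.
\end{equation}
In particular $Z_i^{(k)}\sim\mathcal N(0,s_iI_d)$ with $0<s_i\le2s$. Lemma~\ref{lem:mass} and $sd\le1$ give $\|\dk(y_i^{(k)})\|_q\le C\sqrt q$. This proves the bound on $\|y^{(k)}\|_q$. With \eqref{eq:norm} it also gives $\|\nabla U(y^{(k)})\|_q\le C\sqrt q$.

The error $e_k:=x^{(k)}-y^{(k)}$ satisfies $e_{k+1}=\T(x^{(k)})-\T(y^{(k)})+\mathsf r_k$, where
\begin{align*}
\mathsf r_k&:=m_{k+1}-\eta\nabla U(y^{(k)})^\perp-\one\otimes\sum_iI_{i,k},\\
I_{i,k}&:=\int_{kh}^{(k+1)h}\big[\nabla u_i(Y_{kh}+Z_i^{(k)})-\nabla u_i(Y_t)\big]dt.
\end{align*}

\emph{Step 3: residuals over a window.} Let $n_1:=\lceil1/h\rceil$, so that $n_1h\le2$. Define $S_0:=0$ and $S_{k+1}:=\bW S_k+\mathsf r_k$. We claim that
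\begin{equation}\label{eq:S}
\|S_k\|_q\le\mathsf S:=Cq^2\sqrt{Nd}\,(s+N^{3/2}\sigma^2\eta)\qquad(k\le n_1).
\end{equation}
Burkholder's inequality \cite{Bur} bounds the $L^q$ norm of a Euclidean martingale by $q-1$ times that of its square function. So the terms $m_j$ contribute at most $Cq\sqrt{n_1}\,b^2\sqrt{qNd\eta}\le Cq^2N^2\sigma^2\eta\sqrt d$. The terms $\eta\nabla U^\perp$ are damped by a factor $\rho$ per step and contribute at most $Cs\sqrt q$.

It remains to show that each coordinate of $\sum_{j<k}I_{i,j}$ has $L^q$ norm at most $Cs\sqrt q/N$. Let $g$ be the corresponding coordinate of $\nabla u_i$, and let $\tilde g:=e^{s_i\Delta/2}g=\E g(\cdot+Z_i^{(0)})$. Both functions are $(2/N)$-Lipschitz. The coordinate equals
\[
h\sum_{j<k}\big[g(Y_{jh}+Z_i^{(j)})-\tilde g(Y_{jh})\big]+\sum_{j<k}\int_{jh}^{(j+1)h}\big[\tilde g(Y_{jh})-\tilde g(Y_t)\big]dt+\int_0^{kh}(\tilde g-g)(Y_t)\,dt.
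\]

Given $Y$, the first term is a centered $(2h\sqrt k/N)$-Lipschitz function of the Gaussian vector $(Z_i^{(j)})_{j<k}$. By \eqref{eq:cov}, the covariance of that vector has norm at most $2\eta/(1-\rho)^2$. Gaussian concentration gives the bound $Cs\sqrt q/N$.

By \eqref{eq:LZ1} and Fubini's theorem, the second term is the sum of a forward and a backward It\^o integral. Their integrands are bounded by $Ch/N$, over a time of at most $2$. Its $L^q$ norm is thus at most $Ch\sqrt q/N$.

For the third term, put $\Gamma:=\int_0^{s_i/2}e^{t\Delta}g\,dt$. This function is $C^2$ with bounded derivatives, because $\|\nabla^2e^{t\Delta}g\|=O(t^{-1/2})$. It satisfies
\[
\|\nabla\Gamma\|\le2s/N,\qquad\tilde g-g=\Delta\Gamma=\A\Gamma+\ip{\nabla u,\nabla\Gamma}.
\]
Identity \eqref{eq:LZ2} and the bound $\|\nabla u(Y_t)\|_q\le C\sqrt q$ give $Cs\sqrt q/N$ again. This proves \eqref{eq:S}.

\emph{Step 4: contraction.} We have
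\[
e_{k+1}-S_{k+1}=\T(x^{(k)})-\T(y^{(k)}+S_k)-\eta\big[\nabla U(y^{(k)}+S_k)-\nabla U(y^{(k)})\big].
\]
Hence $\|e_{k+1}-S_{k+1}\|\le(1-\mu\eta)\|e_k-S_k\|+2h\|S_k\|$. It follows that
\[
\|e_k\|_q\le(1-\mu\eta)^k\|e_0\|_q+5\mathsf S\qquad(k\le n_1).
\]
The same argument applies to every later window of $n_1$ steps, since $(Y,Z)$ is stationary. As $(1-\mu\eta)^{n_1}\le e^{-1/\kappa}$, the errors from all windows add up to at most $C\kappa\mathsf S\le Cq^2\Er/\ell^2$.\qed

\subsection{Proof of Lemma~\ref{lem:cond}}
All $O(\cdot)$ constants in this proof are absolute. Put $Y':=Y+Z$. Its density at $y$ is $\pi^\gamma(y)\,\E e^{u(y)-u(y-Z)}$. Since $u$ is convex and $2$-smooth, the exponent lies between $\ip{\nabla u(y),Z}-\|Z\|^2$ and $\ip{\nabla u(y),Z}$. The expectation thus lies between $e^{-s'd}$ and $e^{s'\|\nabla u(y)\|^2/2}$. On $\{\dk\le\epsilon\}$, the density of $Y'$ is therefore $(1+O(\epsilon))e^{-f}/\int e^{-u}$.

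Suppose first that $\|X-Y'\|\le\epsilon$ almost surely. Put $\alpha:=\epsilon/r$ and $\chi(y):=\P(X\in\K\mid Y'=y)$. Then $\chi=1$ on $(1-\alpha)\K$, and $\chi=0$ outside $\{\dk\le\epsilon\}\subset(1+\alpha)\K$. By \eqref{eq:norm},
\[
(1+\alpha)^de^{-f((1+\alpha)x)}=(1+O(\epsilon))e^{-f(x)}\qquad(x\in\K).
\]
On the event $\{X\in\K\}$, the variable $V:=Y'/(1+\alpha)$ lies in $\K$ and satisfies $\|V-X\|\le2R\epsilon$. Its sub-probability density on that event is
\[
(1+O(\epsilon))\,\pi^\gamma(\K)\,\chi((1+\alpha)x)\,\pi(x),
\]
and the factor $\chi$ equals $1$ outside $\mathcal S_{2\alpha}$.

Inequality \eqref{eq:radial} with $\phi=g\pi$ and constant weight gives
\begin{equation}\label{eq:trace}
\int_{\mathcal S_{2\alpha}}|g|\,d\pi\le C\epsilon\int(|g|+R\|\nabla g\|)\,d\pi.
\end{equation}
Taking $g=1$ shows that $\P(X\in\K)=(1+O(\epsilon))\pi^\gamma(\K)$. Consequently $\Law(V\mid X\in\K)=\varrho\pi$ with $|\varrho-1|\le C\epsilon+\one_{\mathcal S_{2\alpha}}$.

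A log-concave measure on $B(0,R)$ satisfies $\operatorname{Var}(g)\le CR^2\E\|\nabla g\|^2$ \cite{Bob}. Applying \eqref{eq:trace} to $g-\pi(g)$, we get
\[
\Big|\int g(\varrho-1)\,d\pi\Big|\le CR\epsilon\,\|\nabla g\|_{L^2(\pi)}\qquad(g\in C^1).
\]
Peyre's inequality \cite{Pey} states that $\W_2(\varrho\pi,\pi)$ is at most twice the best constant in this estimate. Thus $\W_2(\Law(X\mid X\in\K),\pi)\le CR\epsilon$.

In general, replace $X$ by $Y'$ on $\{\|X-Y'\|>\epsilon\}$. This changes $\P(X\in\K)$ by at most $\epsilon^2$. It changes the conditional law by $O(\epsilon^2)$ in total variation, hence by $O(R\epsilon)$ in $\W_2$. Lemma~\ref{lem:mass} gives $\P(X\in\K)\ge1/12$ for small $c$.\qed

\subsection{Proof of Lemma~\ref{lem:tv}}
Let $H\phi(x):=\E\phi(x+\sqrt{2\eta}\,w)$, so that $Q\phi=(H\phi)\circ\T$. For bounded $\phi$, scalar or vector valued,
\begin{equation}\label{eq:smooth}
\Lip(HQ^k\phi)\le\frac{\|\phi\|_\infty}{\sqrt{2\eta(k+1)}}.
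\end{equation}
This is the shifting argument used in \cite{AT}. Run two copies from $x$ and $y$ with the same $k+1$ Gaussian increments. Just before each increment, move the second copy towards the first by $\|x-y\|/(k+1)$, stopping if they meet. Since $\T$ is nonexpansive, they have met by the end. The shifts are predictable and have relative entropy cost at most $\|x-y\|^2/(4\eta(k+1))$. Pinsker's inequality gives \eqref{eq:smooth}.

Let $|\phi|\le1$ and $\psi_k:=HQ^k\phi$. Then $\psi_{k+1}=H(\psi_k\circ\T)$, so $\Lip(\psi_{k+1})\le(1-\mu\eta)\Lip(\psi_k)$. Together with \eqref{eq:smooth} at index $\lfloor k/4\rfloor$, this gives
\[
\Lip(\psi_{k'})\le Ce^{-\mu\eta k/4}(\eta k)^{-1/2}\qquad\text{for }k\ge1,\ k'\ge\lfloor k/2\rfloor.
\]
Put $g_k:=(\nabla\psi_k)\circ\T$. Then $\nabla\psi_{k+1}=H[(\bW-\eta\nabla^2U)g_k]$, where $\|\nabla^2U\|_{\rm op}\le2\kappa\mu$ almost everywhere. Iterating $j=\lceil k/2\rceil$ times gives
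\[
\nabla\psi_k=\bW^jHQ^{j-1}g_{k-j}-\eta\sum_{l=0}^{j-1}\bW^lHQ^l[\nabla^2U\,g_{k-1-l}].
\]
Applying \eqref{eq:smooth} to each term yields
\[
\Lip(\nabla\psi_k)\le L_k:=Ce^{-\mu\eta k/4}\Big(\frac1{\eta(k+1)}+\kappa\mu\Big).
\]
This also holds for $k=0$, by differentiating the Gaussian kernel twice. Moreover $\sum_kL_k\le C(\ell+\kappa)/\eta$.

Since $\xi^{(l+1)}$ is centered given $\mathcal F_l$, Taylor's formula gives
\begin{align*}
\big|\E Q^k\phi(x^{(l+1)})-\E Q^{k+1}\phi(x^{(l)})\big|&=\big|\E\big[\psi_k(\T(x^{(l)})-\eta\xi^{(l+1)})-\psi_k(\T(x^{(l)}))\big]\big|\\
&\le L_kN\sigma^2\eta^2.
\end{align*}
This remains true when $\phi$ is random and $\mathcal F_l$-measurable.

Take a test function of the $J$ checkpoints that is bounded by $1$. For block $j$, let $\phi$ be its expected value under exact-gradient continuation after time $jn$. View $\phi$ as a function of the $j$th checkpoint, with the earlier ones fixed. Telescoping within the block costs at most $CN\sigma^2\eta(\kappa+\ell)$. Summing over the $J$ blocks proves the lemma.\qed

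\subsection{Proof of Lemma~\ref{lem:loc}}
Put $\beta:=N\eta/\tau$, so that $\beta\le\frac14(1+\lambda_N)\min\{\theta,1-\rho\}\le\frac14$. Define
\[
\Phi(x):=\tfrac12\ip{x,(I-\bW)x}+\tfrac\theta2\sum_i\dk(x_i)^2.
\]
This function is convex, and by \eqref{eq:step} its gradient is Lipschitz with constant $1-\lambda_N+\theta\le2-(1+\lambda_N)/2$. The point $x^*:=\one\otimes\pr\bar x$ satisfies $\nabla\Phi(x^*)=0$, and
\[
D(x)^2=\|x-x^*\|^2=\|x^\perp\|^2+N\dk(\bar x)^2\le\|x^\perp\|^2+\sum_i\dk(x_i)^2.
\]
Hence $\ip{x-x^*,\nabla\Phi(x)}\ge\min\{\theta,1-\rho\}D(x)^2$. Cocoercivity gives $\|x-\nabla\Phi(x)-x^*\|\le(1-\beta)D(x)$.

The remaining part of $\T(x)$ has norm at most $\eta(\sqrt NG+LD(x))$, and $\eta L\le\beta/2$. Thus $D(\T x)\le(1-\beta/2)D(x)+\eta\sqrt NG$, and
\[
D(\T x)^2\le(1-\beta/2)D(x)^2+2\beta\tau^2G^2/N.
\]
Let $\lambda:=\beta/(16\eta)=N/(16\tau)$. For any vector $v$,
\[
\E e^{\lambda\|v+\sqrt{2\eta}w\|^2}=(1-\beta/4)^{-Nd/2}e^{\lambda\|v\|^2/(1-\beta/4)}.
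\]
Apply this with $v=\T x^{(k)}-(\T x^{(k)})^*$, and use $\tau G^2\le1$:
\[
\E[e^{\lambda D_{k+1}^2}\mid\mathcal F_k]\le e^{(1-\beta/4)\lambda D_k^2+\beta Nd/2}\le(1-\tfrac\beta4)e^{\lambda D_k^2}+\tfrac\beta4e^{2Nd}.
\]
Since $D_0=0$, we get $\E e^{\lambda D_k^2}\le e^{2Nd}$. Jensen's inequality gives the first claim.

The process $e^{\lambda D_k^2}+(n_0-k)\beta e^{2Nd}$ is a nonnegative supermartingale for $k\le n_0$, and $n_0\beta\le2e^{\ell_\tau}$. The maximal inequality at level $e^{2Nd+2\ell_\tau}$ gives the second claim.\qed

\subsection{Proof of Lemma~\ref{lem:stab}}
Split $[0,t_*]$ into blocks $[j\tau,(j+1)\tau]\cap[0,t_*]$, and put $y_j:=Y_{j\tau}$.

\emph{Step 1: total push in a block.} Let $A$ be the increase of $\sum_iA^i$ over block $j$, and set
\[
\tilde X_t:=X_{j\tau}-\sum_i\int_{j\tau}^t\nu(z^i)\,dA^i.
\]
Over a block, the drift contributes at most $(NG+2NL\delta)\tau\le3\delta$ and the noise at most $\delta$. So $\|\tilde X_t-z_t^i\|\le5\delta$ whenever $A^i$ increases. With $x_0:=\pr X_{j\tau}$, this gives $\ip{\tilde X_t-x_0,\nu(z_t^i)}\ge-5\delta$ and $\ip{\tilde X_t,\nu(z_t^i)}\ge r/2$. At the end of the block we therefore have $\|\tilde X-x_0\|^2\le\delta^2+10\delta A$ and
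\[
rA\le\|X_{j\tau}\|^2-\|\tilde X\|^2\le4R\big(2\delta+\sqrt{10\delta A}\big).
\]
Hence $A\le C(R/r)^2\delta$. The same argument bounds the increase of $A^Y$.

\emph{Step 2: a distance that ignores small normal offsets.} Let $\psi$ be the signed distance to $\partial\K$, negative inside. It is convex and $1$-Lipschitz. The normal at a boundary point nearest to $y$ is a subgradient of $\psi$ at $y$.

Call $j$ \emph{active} if $\psi(y_j)\ge-4\delta$, and in that case let $\nu_j$ be such a normal for $y_j$. For inactive $j$, keep the latest active normal. Before the first active index, use the first active normal, or any fixed unit vector if there is none. On block $j$, put
\[
v_t:=X_t-Y_t-a_t\nu_j,
\]
where $a_t$ is $\ip{X_t-Y_t,\nu_j}$ clipped to $[-2\delta,2\delta]$. Then $\|v_t\|$ is the distance from $X_t-Y_t$ to a fixed segment. Since $X-Y$ is continuous with bounded variation, $\frac12d\|v\|^2=\ip{v,d(X-Y)}$. Write $F:=F_{12\delta}(y_j)$. We bound the three parts of this differential.

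For the drift, monotonicity of $\nabla f$ between $Y$ and $Y+v$ gives
\[
\ip{v,b-\nabla f(X)+\nabla f(Y)}\le3NL\delta\|v\|.
\]

For a push of $X$ at $z=z_t^i$, we claim that $\ip{v,\nu(z)}\ge-4\delta F$. Put $y':=z-v$ and
\[
\zeta:=y_j-y'=(y_j-Y_t)+(X_t-z)-a_t\nu_j.
\]
Then $\|\zeta\|\le4\delta$, and $\ip{v,\nu(z)}\ge-\psi(y')$ by the subgradient inequality at $z$. If $j$ is inactive, then $\psi(y')<0$ and the claim holds. If $j$ is active, a boundary point nearest to $y'$ lies within $12\delta$ of $y_j$. The subgradient inequality at $y'$ then gives
\[
-\psi(y')\ge-\psi(y_j)+\ip{\nu_j,\zeta}-4\delta F.
\]
If $\ip{v,\nu_j}\ge0$, then $\ip{\nu_j,\zeta}\ge\ip{\nu_j,y_j-z}\ge\psi(y_j)$. Otherwise $a_t=-2\delta$, and $\ip{\nu_j,\zeta}\ge0\ge\psi(y_j)$. The claim follows in both cases.

A push of $Y$ occurs only in an active block, and then $\|\nu(Y_t)-\nu_j\|\le F$. If $\ip{v,\nu_j}\le0$, then $\ip{v,\nu(Y_t)}\le\|v\|F$. Otherwise $a_t=2\delta$. Since $\ip{X_t-Y_t,\nu(Y_t)}\le\dk(X_t)\le\delta$, we then get $\ip{v,\nu(Y_t)}\le2\delta F$.

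It follows that $\Psi:=(\|v\|^2+\delta^2)^{1/2}$ satisfies
\[
d\Psi\le3NL\delta\,dt+4F\Big(\sum_idA^i+dA^Y\Big)
\]
within each block. Between blocks, $\Psi$ jumps by at most $2\delta\|\nu_{j+1}-\nu_j\|$. Step 1 and the bound $NLt_*\le2\kappa$ now give
\[
\sup_{t\le t_*}\|X_t-Y_t\|\le C\delta\Big(\kappa+(R/r)^2\sum_jF_{12\delta}(y_j)+\sum_j\|\nu_{j+1}-\nu_j\|\Big).
\]

\emph{Step 3: dyadic counting.} The first sum is level $0$ of $\mathcal V$. For the second, let $j<j'$ be consecutive active indices with $2^l\le j'-j<2^{l+1}$. Choose a multiple $m$ of $2^l$ in $[j,j')$. The boundary points defining $\nu_j$ and $\nu_{j'}$ lie within $4\delta+2^{(l+1)/2}\delta\le a_l$ of $y_m$. So $\|\nu_{j'}-\nu_j\|\le F_{a_l}(y_m)$. Distinct pairs give distinct $m$, so the second sum is at most $\mathcal V$.\qed

\subsection{Proof of Lemma~\ref{lem:turn}}
\emph{Step 1: a geometric inequality.} Assume $a\le r/2$. Let $O_a(y)$ be the diameter of the union of the subdifferentials of $p$ over $B(y,a)$. Since $\partial p$ is constant along rays, $O_a(y)=O_{ta}(ty)\le O_a(ty)$ for $0<t\le1$. On $\partial\K$ we have $\nu=\nabla p/\|\nabla p\|$ and $\|\nabla p\|\ge1/R$. Hence
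\begin{equation}\label{eq:FO}
F_a\le R\,O_a\one_{\mathcal S_{a/r}}\quad\text{on }\K.
\end{equation}

Fix $g_0\in\partial p(y)$, and put $\varphi(z):=p(y+z)-p(y)-\ip{g_0,z}$. This function is convex and nonnegative, and $\varphi(0)=0$. Let $g_1\in\partial p(y+z)$ with $\|z\|\le a$ and $g_1\ne g_0$. The point $z':=z+a(g_1-g_0)/\|g_1-g_0\|$ has norm at most $2a$ and satisfies $\varphi(z')\ge a\|g_1-g_0\|$.

Let $\mathsf g\sim\mathcal N(0,I_d)$, and condition on its component $\mathsf g_1$ along $z'$. Jensen's inequality gives $\E\varphi(2a\mathsf g)\ge\P(\mathsf g_1\ge1)\varphi(z')$. Therefore
\[
O_a\le\frac Ca\big(e^{2a^2\Delta}p-p\big)=\frac Ca\int_0^{2a^2}\Delta e^{t\Delta}p\,dt.
\]
Here $\Delta e^{t\Delta}p\ge0$ and $\|\nabla e^{t\Delta}p\|\le1/r$. For Lipschitz $\chi\ge0$, integrate by parts and use $r\int_{\partial\K}\chi\le\int_\K\operatorname{div}(x\chi)$. This gives
\[
\int_\K\chi O_a\le\frac{Ca}r\Big(\int_\K\|\nabla\chi\|+\int_{\partial\K}\chi\Big)\le\frac{Ca}{r^2}\int_\K\big(R\|\nabla\chi\|+d\cdot\chi\big).
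\]
For smooth $\phi\ge0$, take $\chi=|\operatorname{div}(x\phi)|$ and combine this with \eqref{eq:FO} and \eqref{eq:radial}:
\begin{equation}\label{eq:geo}
\int_\K F_a\phi\le C\Big(\frac Rr\Big)^3a^2\int_\K\Big(\|\nabla^2\phi\|_{\rm op}+\frac dR\|\nabla\phi\|+\frac{d^2}{R^2}\phi\Big).
\end{equation}

\emph{Step 2: correlations.} Let $\A=\Delta-\ip{\nabla f,\nabla}$ with Neumann boundary conditions, and let $P_t=e^{t\A}$. Write $|\cdot|_\pi$ for the $L^2(\pi)$ norm. For smooth $g$ satisfying the Neumann condition, $|\nabla g|_\pi^2\le|g|_\pi|\A g|_\pi$. The weighted Reilly formula \cite{KM} states that
\[
|\A g|_\pi^2=\int_\K\big(\|\nabla^2g\|_{\rm HS}^2+\ip{\nabla^2f\nabla g,\nabla g}\big)d\pi+\int_{\partial\K}\mathrm{II}(\nabla g,\nabla g)\,\pi.
\]
The second fundamental form $\mathrm{II}$ is nonnegative by convexity, so $|\nabla^2g|_\pi\le|\A g|_\pi$.

Take $\phi=g^2\pi$ in \eqref{eq:geo}, and use $\|\nabla f\|\le NG$ and $\|\nabla^2f\|_{\rm op}\le NL$ on $\K$. We obtain
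\begin{align*}
\int F_ag^2d\pi&\le C(R/r)^3a^2\big(|g|_\pi|\nabla^2g|_\pi+|\nabla g|_\pi^2+\Lambda|g|_\pi^2\big)\\
&\le H_a|g|_\pi\big(|\A g|_\pi+\Lambda|g|_\pi\big).
\end{align*}
The final bound also holds for $a>r/2$, since then $F_a\le2\le8a^2\Lambda$. Taking $g=1$ proves the first claim.

For the second, put $\mathsf c:=\E[F_a(Y_0)F_a(Y_t)]=|P_{t/2}F_a|_\pi^2$ and $g:=P_tF_a$. This $g$ is smooth and satisfies the Neumann condition. The spectral theorem gives $|g|_\pi\le\sqrt{\mathsf c}$ and $|\A g|_\pi\le\sqrt{\mathsf c}/t$. By the Cauchy--Schwarz inequality,
\[
\mathsf c^2=\Big(\int F_ag\,d\pi\Big)^2\le\int F_a\,d\pi\int F_ag^2\,d\pi\le H_a^2\Lambda(\Lambda+1/t)\,\mathsf c.
\]
This proves the second claim.\qed

\end{document}
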